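# The memory effect in rolling forecasts of mixture weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a forecast of class probabilities that is rolled forward from year to year forget the prior it started from? We study the scheme which keeps the density ratios of a classifier fixed, recalibrates the classifier to last year's forecast and averages its output over this year's portfolio. For two classes, any number of years has the same effect as a single year, and the log-odds distance between two forecasts never grows. For three or more classes, we show that contraction of oriented volume is the only restriction. A smooth embedding of the log-odds space can be approximated by rolling forecasts if and only if its Jacobian determinant lies in (0,1]. This remains true if every portfolio admits an exact fit. In particular, the dependence on the initial prior can be permanent and even chaotic. An example with two alternating portfolios shows that permanent memory also occurs under pure prior probability shift.

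## 1 Introduction

The weights of a mixture with known components are traditionally estimated by maximum likelihood (ML), often by means of the EM algorithm [13, 14]. Tasche [17] showed that an ML estimate with positive weights fits the test distribution exactly, provided that only the ratios of the component densities are held fixed. He compared it with the covariate shift estimate, ie the test set average of the training posterior probabilities. The latter depends on the training prior, which he calls a 'memory effect'. For two classes, it lies between the training prior and the ML estimate [17, Corollary 2].

This suggests that memory is lost at each application. Suppose that no further labels arrive and that each year's covariate shift estimate serves as the prior for the next year. If the portfolio never changes, this is the EM algorithm. It converges to the ML estimate from every positive prior when that estimate is unique [6]. In this note, we ask what can happen if the portfolio does change.

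Section 2 shows that each year contracts volume in log-odds coordinates, and settles the case of two classes. Section 3 contains the main result, a converse to volume contraction for three or more classes. In Section 4, we deduce consequences for quantification. Section 5 presents a stylised example under prior probability shift, and Section 6 summarises the findings.

## 2 Rolling forecasts

**Assumption 1.** *For some $k\ge2$, $f_1,\dots,f_k>0$ are probability densities with respect to a measure $\mu$. We write $d=k-1$, $X_i=f_i/f_k$ and $X=(X_1,\dots,X_d)$.*

A test distribution matters here only through the law $\nu$ which it gives to $X$. We therefore call any probability measure $\nu$ on $(0,\infty)^d$ a *portfolio*. A *prior* is a probability vector $q$ with $k$ positive components. With the convention $x_k=1$, the posterior probabilities and the covariate shift estimate are

$$
\eta_i(q,x)=\frac{q_ix_i}{\sum_{j=1}^kq_jx_j},\qquad T_\nu(q)=\int\eta(q,x)\,\nu(dx).\tag{1}
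$$

The fixed points $p$ of $T_\nu$ are the solutions of the likelihood equations. If $\nu$ comes from a test density $g>0$, such a $p$ provides an *exact fit*: the functions $g_i=gX_i/\sum_jp_jX_j$ are probability densities with $g_i/g_k=X_i$ and $g=\sum_ip_ig_i$ [17, Theorem 1].

The *rolling forecast* is defined by $q^{(t)}=T_{\nu_t}(q^{(t-1)})$. We describe priors by their log-odds $z_i=\log(q_i/q_k)$, $i\le d$, and write $\Phi_\nu:\mathbb R^d\to\mathbb R^d$ for $T_\nu$ in these coordinates. Let $\mathcal S$ be the set of all *forecast maps* $\Phi_{\nu_n}\circ\dots\circ\Phi_{\nu_1}$, $n\ge1$. Let $\overline{\mathcal S}$ be its closure with respect to locally uniform convergence. Both sets are closed under composition.

**Problem.** *Determine how the forecast can depend on the initial prior, ie describe $\mathcal S$ or $\overline{\mathcal S}$.*

To our knowledge this problem has not been considered before. Related work falls into three groups.

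- **Recursive estimation.** Write $\mathbf 1=(1,\dots,1)$. For $\nu=(1-h)\delta_{\mathbf 1}+h\delta_x$, the map $T_\nu$ is a step of the Smith–Makov procedure [16]. This step also appears as predictive recursion [11], online EM [4] and Soft-Bayes [12]. The known results concern convergence for identically distributed data (see [8]) and regret bounds. Regret is also the usual criterion for online label shift [3].
- **Learning in games.** Cheung and Piliouras [5] use volume in logarithmic coordinates to analyse multiplicative weights. Andrade et al. [2] approximate arbitrary flows by replicator dynamics. They choose the game freely and increase the dimension, whereas here the dimension is fixed and each step is an EM step for a concave likelihood.
- **Approximation by shears.** The approximation of volume-preserving maps by compositions of shears goes back to Andersén [1] in the holomorphic case. See [18] for a real version in $L^p$, and [9] for splittings of volume-contracting flows.

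We begin with a restriction that holds for every $k$.

**Proposition 1.** *$\Phi_\nu$ is smooth and injective, and $0<\det D\Phi_\nu\le1$. The upper bound is strict everywhere unless $\nu$ is a point mass.*

*Proof.* For a prior $q$, the matrix $\Sigma(q)=(q_i\delta_{ij}-q_iq_j)_{i,j\le d}$ is positive definite. It is the Jacobian matrix of $z\mapsto(q_1,\dots,q_d)$. The log-odds of $\eta$ are $z+\log x$. Hence $(\eta_1,\dots,\eta_d)$ has Jacobian matrix $\Sigma(\eta)$, and all its derivatives in $z$ are bounded.

Put $c=T_\nu(q)$. Then $(c_1,\dots,c_d)$ is a smooth function of $z$ with Jacobian matrix $W=\int\Sigma(\eta)\,d\nu$. As $W$ is positive definite, this function is strictly monotone and therefore injective. Moreover,

$$
D\Phi_\nu=\Sigma(c)^{-1}W=(W+B)^{-1}W,\tag{2}
$$

where $B$ is the covariance matrix of $(\eta_1,\dots,\eta_d)$ under $\nu$. The eigenvalues of (2) lie in $(0,1]$. They all equal 1 only if $B=0$. Since $x\mapsto\eta(q,x)$ is injective, $\nu$ then is a point mass. ∎

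**Remark 1.** The determinant of (2) is Wilks' lambda for the regression of the class indicators on the features. For $k=2$ it equals $1-R^2$, with the generalised $R^2$ of [17, Corollary 1] evaluated on the test set under covariate shift. Thus discriminatory power determines how fast volume is lost.

For two classes much more is true. The reason is the classical fact that Pick functions are stable under composition.

**Theorem 1.** *Let $k=2$. For any portfolios $\nu_1,\dots,\nu_n$ there is a portfolio $\nu$ such that $T_{\nu_n}\circ\dots\circ T_{\nu_1}=T_\nu$.*

*Proof.* We use the following result [15, Theorem 6.2]. Suppose that $\varphi:(0,\infty)\to[0,\infty)$ has a finite limit at 0 and extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}w\cdot\operatorname{Im}\varphi(w)\ge0$. Then

$$
\varphi(w)=a+bw+\int_{(0,\infty)}\frac{w}{w+t}\,\tau(dt)\tag{3}
$$

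for some $a,b\ge0$ and a measure $\tau$ with $\int(1+t)^{-1}\tau(dt)<\infty$.

Identify a prior with its first component $q$. With $w=q/(1-q)$ we have

$$T_\nu(q)=\int\frac{wx}{1+wx}\,\nu(dx).$$

For $w$ in a compact subset of $\mathbb C\setminus(-\infty,0]$, the integrand is bounded uniformly in $x$. Its imaginary part has the sign of $\operatorname{Im}w$. Hence $T_\nu$ extends to a holomorphic self-map of $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ which preserves the sign of the imaginary part. In addition, $T_\nu(0+)=0$ and $T_\nu(1-)=1$.

The composition $T=T_{\nu_n}\circ\dots\circ T_{\nu_1}$ inherits these properties. Therefore (3) applies to $\varphi(w)=T(w/(1+w))$. From $\varphi(0+)=0$ and $\varphi(\infty)=1$ it follows that $a=b=0$ and that $\tau$ has mass 1. Take for $\nu$ the image of $\tau$ under $t\mapsto1/t$. ∎

**Remark 2.** Let $k=2$.

a) By Proposition 1, rolling forecasts preserve the order of priors and never increase their log-odds distance.

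b) Suppose that the portfolios repeat periodically, with forecast map $\Phi\ne\mathrm{id}$ over one period. Either $\Phi$ is a translation or $0<\Phi'<1$. In both cases its orbits are monotone and have a common limit in $[-\infty,\infty]$. So the initial prior is forgotten.

c) By Theorem 1 and weak compactness of the probability measures on $[0,\infty]$, every element of $\overline{\mathcal S}$ is real analytic. The condition $0<F'\le1$ is thus far from sufficient for $F\in\overline{\mathcal S}$.

## 3 Three or more classes

We first determine in which directions a forecast can be moved by small steps. This is the saturation technique of geometric control theory [7]. Write $\|\cdot\|_K$ for the supremum over $K$ of the maximum norm, $e_1,\dots,e_d$ for the unit vectors, and $z=(z_1,z')$.

Let $\mathcal W$ be the set of continuous vector fields $V$ on $\mathbb R^d$ such that, for each compact $K$,

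$$
\lim_{h\downarrow0}\ \frac1h\inf_{\Phi\in\overline{\mathcal S}}\|\Phi-\mathrm{id}-hV\|_K=0.\tag{4}
$$

**Lemma 1.**

a) *$\mathcal W$ is a convex cone and is closed under locally uniform convergence.*

b) *Let $G$ be a smooth diffeomorphism of $\mathbb R^d$ with $G,G^{-1}\in\overline{\mathcal S}$. If $V\in\mathcal W$ then $(DG)^{-1}(V\circ G)\in\mathcal W$.*

c) *Let $(F_t)_{0\le t\le1}$ be a smooth family of diffeomorphisms of $\mathbb R^d$ with $F_0=\mathrm{id}$. If all its velocity fields $V_t=(\partial_tF_t)\circ F_t^{-1}$ belong to $\mathcal W$, then $F_1\in\overline{\mathcal S}$.*

*Proof.* a) For fixed $h$, the expression in (4) is 1-Lipschitz in $V$ with respect to $\|\cdot\|_K$. Hence $\mathcal W$ is closed. Positive multiples are handled by rescaling $h$. For sums, choose $\Phi_h=\mathrm{id}+hV+o(h)$ on $K$ and $\Psi_h=\mathrm{id}+hU+o(h)$ on a compact neighbourhood of $K$. Then $\Psi_h\circ\Phi_h=\mathrm{id}+h(U+V)+o(h)$ on $K$.

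b) Choose $\Phi_h=\mathrm{id}+hV+o(h)$ on $G(K)$ and apply Taylor's formula to $G^{-1}\circ\Phi_h\circ G$.

c) Fix a compact $K$. Let $K'$ be a closed ball containing the 1-neighbourhood of $\bigcup_tF_t(K)$, and let $L$ be a common Lipschitz constant of the $V_t$ on $K'$. The $V_t$ form a compact set with respect to $\|\cdot\|_{K'}$. By the Lipschitz property noted in a), (4) therefore holds on $K'$ uniformly in $t$. So for $h=1/n$ there are $\Phi_0,\dots,\Phi_{n-1}\in\overline{\mathcal S}$ with

$$\|\Phi_j-\mathrm{id}-hV_{jh}\|_{K'}\le h\varepsilon_n,\qquad\varepsilon_n\to0.$$

Put $r_0=0$ and $r_j=\|\Phi_{j-1}\circ\dots\circ\Phi_0-F_{jh}\|_K$. As long as $r_j\le1$, we have

$$r_{j+1}\le(1+Lh)r_j+h\varepsilon_n+Ch^2,$$

with $C$ independent of $j$ and $n$. For large $n$, induction gives $r_j\le e^L(\varepsilon_n+C/n)$ for all $j\le n$. Hence $r_n\to0$. ∎

The next lemma is where the third class comes in. A class of negligible weight can react strongly to the odds of two other classes without influencing them. This produces motion which costs no volume. Put $\sigma(s)=1/(1+e^s)$.

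**Lemma 2.** *Let $k\ge3$. Then $\sigma(z_1)e_1\in\mathcal W$. Moreover, $\varphi(z_j)e_i\in\mathcal W$ for all $i\ne j$ and all continuous $\varphi:\mathbb R\to\mathbb R$.*

*Proof.* We have $\Phi_{\delta_x}(z)=z+\log x$. Thus $\mathcal S$ contains all translations. It follows that $\mathcal W$ contains all constant fields and is translation invariant.

For $\nu=(1-h)\delta_{\mathbf 1}+h\delta_x$, formula (1) reads $T_\nu(q)_i=q_i\,(1-h+hx_i/\sum_lq_lx_l)$. Consequently,

$$
\Phi_\nu(z)=z+h\,\frac{1+\sum_{l\le d}e^{z_l}}{1+\sum_{l\le d}x_le^{z_l}}\,(x-\mathbf 1)+O(h^2)
$$

uniformly in $z$. After translation by $\log y$ we find that

$$
V_{x,y}(z)=\frac{1+\sum_{l\le d}y_le^{z_l}}{1+\sum_{l\le d}x_ly_le^{z_l}}\,(x-\mathbf 1)\tag{5}
$$

belongs to $\mathcal W$ for all $x,y\in(0,\infty)^d$. Since $\mathcal W$ is closed, components of $y$ may also be zero. The choice $x=\mathbf 1+e_1$, $y=e_1/2$ gives $\frac12(1+\sigma(z_1))e_1$ and hence the first claim.

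Now fix $i\neq j$ and $a,b>0$. Choose $y=ae_j$, $x_j=b/a$, and $x_l=1$ for $l\ne i,j$. The fraction in (5) then does not involve $x_i$. Dividing by $x_i$ and letting $x_i\to\infty$, we obtain

$$
\frac{1+ae^{z_j}}{1+be^{z_j}}\,e_i=\Bigl(\frac ab+\frac{1-a/b}{1+be^{z_j}}\Bigr)e_i\ \in\ \mathcal W.
$$

The factor $1-a/b$ can have either sign. Therefore the closed linear space

$$\mathcal L=\{\varphi\in C(\mathbb R):\ \pm\varphi(z_j)e_i\in\mathcal W\}$$

contains $s\mapsto1/(1+be^s)$ for all $b>0$. By induction on $n$, it also contains

$$
e^{ns}=\lim_{b\downarrow0}\,(-b)^{-n}\Bigl(\frac1{1+be^s}-\sum_{m=0}^{n-1}(-be^s)^m\Bigr),\qquad n\ge0.
$$

The Weierstrass approximation theorem now gives $\mathcal L=C(\mathbb R)$. ∎

**Lemma 3.** *Let $k\ge3$. Then $\mathcal W$ contains every smooth vector field $V$ with $\operatorname{div}V\le0$.*

*Proof. Step 1: $\operatorname{div}V=0$.* This step adapts the shear argument of [1]. By Lemmas 2 and 1 c), $\overline{\mathcal S}$ contains the maps $z\mapsto z+tz_je_i$ for $i\ne j$ and $t\in\mathbb R$. These generate $SL_d(\mathbb R)$, so $SL_d(\mathbb R)\subset\overline{\mathcal S}$.

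Let $a,b\in\mathbb R^d$ be non-zero and orthogonal. Choose a basis $u_1=a,u_3,\dots,u_d$ of $b^\perp$ and a multiple $u_2$ of $b$ such that $\det(u_1,\dots,u_d)=1$. The linear map $G$ with $Gu_l=e_l$ lies in $SL_d(\mathbb R)$, and $(Gz)_2$ is a non-zero multiple of $\langle b,z\rangle$. Lemma 1 b), applied to the fields $\varphi(z_2)e_1$, yields

$$
\varphi(\langle b,z\rangle)\,a\in\mathcal W\qquad\text{for all continuous }\varphi\text{ and all }a\perp b.\tag{6}
$$

By the Poincaré lemma, $V$ is a finite sum of fields $(\partial_j\omega)e_i-(\partial_i\omega)e_j$ with smooth functions $\omega$. Each $\omega$ is a limit of polynomials, locally uniformly together with the first derivatives. Each polynomial is a finite sum of functions $\psi(\langle b,z\rangle)$, because powers of linear forms span the polynomials. For $\omega=\psi(\langle b,z\rangle)$ the field equals $\psi'(\langle b,z\rangle)(b_je_i-b_ie_j)$, which is of type (6). Hence $V\in\mathcal W$.

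*Step 2: the general case.* Put $v(z)=\int_0^{z_1}\operatorname{div}V(s,z')\,ds$. Then $V-ve_1$ is divergence-free, and it remains to show that $ve_1\in\mathcal W$. As $\mathcal W$ is closed, we may replace $v$ by $v-\varepsilon z_1$ and assume $\partial_1v\le-\varepsilon<0$. For each $c\in\mathbb R$, the implicit function theorem then provides a smooth $\psi_c:\mathbb R^{d-1}\to\mathbb R$ with $v(\psi_c(z'),z')=c$. We have $v(z)>c$ if and only if $z_1<\psi_c(z')$.

By Step 1 and Lemma 1 c), the maps $z\mapsto z\pm\psi_c(z')e_1$ lie in $\overline{\mathcal S}$. For $\lambda>0$, let $G$ be the map $z\mapsto z-\psi_c(z')e_1$ followed by $\operatorname{diag}(\lambda,1/\lambda,1,\dots,1)$. Then $G,G^{-1}\in\overline{\mathcal S}$ and $DG\,e_1=\lambda e_1$. Applying Lemma 1 b) to $\sigma(z_1)e_1$ gives

$$
s_{c,\lambda}\,e_1\in\mathcal W,\qquad\text{where }s_{c,\lambda}(z)=\sigma\bigl(\lambda(z_1-\psi_c(z'))\bigr).
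$$

Fix a compact $K$, a number $\delta>0$ and an integer $N\ge1$ with $|v|\le N\delta$ on $K$. Define

$$
v_\lambda=-N\delta+\delta\sum_{n=-N+1}^{N}s_{n\delta,\lambda},
$$

so that $v_\lambda e_1\in\mathcal W$. If each $s_{n\delta,\lambda}$ were replaced by the indicator of $\{v>n\delta\}$, the result would be within $\delta$ of $v$ on $K$. As $\lambda\to\infty$, the function $s_{n\delta,\lambda}$ converges to this indicator uniformly on $K\cap\{|v-n\delta|\ge\delta/2\}$. For each $z$, at most one $n$ satisfies $|v(z)-n\delta|<\delta/2$, and it contributes an error of at most $\delta$. Thus $\|v_\lambda-v\|_K\le3\delta$ for large $\lambda$. Since $K$ and $\delta$ are arbitrary, $ve_1\in\mathcal W$. ∎

With these preparations we can solve the problem for smooth embeddings.

**Theorem 2.** *Let $k\ge3$. Let $F:\mathbb R^d\to\mathbb R^d$ be smooth and injective, with nowhere vanishing Jacobian determinant. Then $F$ is a locally uniform limit of forecast maps if and only if*

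$$
0<\det DF(z)\le1\qquad\text{for all }z\in\mathbb R^d.\tag{7}
$$

*Proof. Necessity.* Let $\Phi_n\in\mathcal S$ converge locally uniformly to $F$. Take an open ball $U$ and a compact set $C\subset F(U)$. As $F$ is injective, $C$ has positive distance from $F(\partial U)$. Homotopy invariance of the Brouwer degree gives, for large $n$ and all $y\in C$,

$$\deg(\Phi_n,U,y)=\deg(F,U,y)=\operatorname{sign}\det DF.$$

By Proposition 1, the left-hand side is the number of preimages of $y$ in $U$. Hence $\det DF>0$ and $C\subset\Phi_n(U)$. Proposition 1 now implies $\operatorname{vol}(C)\le\operatorname{vol}(U)$. Taking the supremum over $C$ shows that $\int_U\det DF\le\operatorname{vol}(U)$. As $U$ is arbitrary, (7) follows.

*Sufficiency.* Fix a cube $Q=[-R,R]^d$. It suffices to find an element of $\overline{\mathcal S}$ that equals $F$ on $Q$.

Choose a smooth path $L_t$ of invertible matrices from $DF(0)^{-1}$ to the identity matrix. This is possible because $\det DF(0)>0$. Put

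$$
E_t(z)=L_t\int_0^1DF(stz)\,z\,ds+tF(0),\qquad0\le t\le1.
$$

For $t>0$ the integral equals $(F(tz)-F(0))/t$. So $(E_t)$ is a smooth family of embeddings with $E_0=\mathrm{id}$ and $E_1=F$. Its velocity field is defined on the relatively open set $\{(t,E_t(z))\}\subset[0,1]\times\mathbb R^d$. Multiply it by a smooth function which has compact support in this set and equals 1 at all points $(t,E_t(z))$ with $z\in Q$. The resulting flow $(\Psi_t)$ consists of diffeomorphisms of $\mathbb R^d$ which are the identity outside a fixed compact set. Moreover, $\Psi_0=\mathrm{id}$, and $\Psi_1=F$ on $Q$.

Next we separate the change of volume from the rest of the motion, using triangular maps as in [10]. For a smooth $J>0$ which equals 1 outside a compact set, let

$$A[J](z)=\Bigl(\int_0^{z_1}J(s,z')\,ds,\ z'\Bigr).$$

This is a diffeomorphism of $\mathbb R^d$ with Jacobian determinant $J$. Take a smooth, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $Q$. Define

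$$
G_t=\Psi_t\circ A[\det D\Psi_t]^{-1},\qquad H_t=A\bigl[1-t\chi\,(1-\det DF)\bigr].
$$

Both families start at the identity. We have $\det DG_t=1$, and by (7), $\det DH_t$ is positive and non-increasing in $t$. For any smooth family $(F_t)$ of diffeomorphisms with velocity fields $V_t$, Liouville's formula states that

$$\partial_t\log\det DF_t=(\operatorname{div}V_t)\circ F_t.$$

Hence the velocity fields of $(G_t)$ and $(H_t)$ have non-positive divergence. Lemmas 3 and 1 c) give $G_1,H_1\in\overline{\mathcal S}$.

If $z\in Q$, the segment from $(0,z')$ to $z$ lies in $Q$, where $\det D\Psi_1=\det DF$. So $H_1=A[\det D\Psi_1]$ on $Q$, and therefore $G_1\circ H_1=\Psi_1=F$ on $Q$. ∎

**Remark 3.** Theorem 2 also holds for predictive recursion with any prescribed step sizes $h_n\in(0,1)$ such that $h_n\to0$ and $\sum h_n=\infty$. Here step $n$ must use a portfolio $(1-h_n)\delta_{\mathbf 1}+h_n\delta_{x}$, where $x\in(0,\infty)^d$ represents the $n$-th observation.

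Indeed, replace $\overline{\mathcal S}$ by the set of maps which, for every $n_0$, can be approximated by consecutive steps starting with step $n_0$. This set is closed under limits and composition. By convergence of Euler's method it contains the forward flows of the fields $V_{x,\mathbf 1}$. It contains the translations because $V_{\mathbf 1+\varepsilon a,\mathbf 1}/\varepsilon\to a$ uniformly as $\varepsilon\downarrow0$. The proof of sufficiency uses no other properties of $\overline{\mathcal S}$.

## 4 Application to quantification over several years

The portfolios used so far are discrete and need not admit an exact fit. One might suspect that this is the cause of Theorem 2. The next result shows that it is not. Its assumption holds, for instance, for normal densities with a common covariance matrix and affinely independent means.

**Proposition 2.** *Suppose that the law of $X$ under $f_k\,d\mu$ has full support in $(0,\infty)^d$. Then $\overline{\mathcal S}$ is unchanged if we only allow portfolios that come from test densities $g>0$ with an exact fit.*

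*Proof.* The function $\eta$ is bounded, continuous in $x$ and uniformly Lipschitz in $z$. Weak convergence $\nu_n\to\nu$ therefore implies locally uniform convergence $\Phi_{\nu_n}\to\Phi_\nu$. So it suffices to show that the allowed portfolios are weakly dense.

Every point mass is approximated by restricting $f_k$ to $\{X\in U\}$ for a small open set $U$ and normalising. Taking finite mixtures and mixing in a small proportion of $f_k$, we see that the portfolios of positive densities $g$ are dense.

Given such a $g$ and $0<\varepsilon<1/k$, choose for each $i\le k$ a probability density $g^{(i)}$ concentrated on the event that $X_j\le\varepsilon X_i/2$ for all $j\ne i$. Let $\nu$ be the portfolio of

$$(1-k\varepsilon)\,g+\varepsilon\sum_{i=1}^kg^{(i)}.$$

If $q_i\ge\varepsilon/2$, then $\eta_i\ge1/2$ on the $i$-th of these events, and so $T_\nu(q)_i\ge\varepsilon/2$. Thus $T_\nu$ maps the compact convex set $\{q:\min_iq_i\ge\varepsilon/2\}$ into itself. Brouwer's theorem provides a fixed point and hence an exact fit. Let $\varepsilon\to0$. ∎

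Under this assumption, the following phenomena occur with one fixed classifier and an exact fit in every year.

**Corollary 1.** *Let $k\ge3$.*

a) *Take finitely many distinct initial priors and an arbitrary target for each of them. One and the same finite sequence of portfolios takes every prior as close to its target as desired.*

b) *There is a periodic sequence of portfolios, with forecast map $\Phi$ over one period, which has the following property. For every sequence $(j_n)_{n\ge0}$ in $\{0,1\}$ there is an initial $z$ such that $|(\Phi^n(z))_1-j_n|\le1/4$ for all $n$.*

*Proof.* a) After a small perturbation, the targets are distinct. Choose linear coordinates in which the initial points have distinct first coordinates and the targets have distinct second coordinates. By polynomial interpolation, a map $(z_1,z')\mapsto(z_1,z'+\varphi(z_1))$ gives each point the last $d-1$ coordinates of its target. A map $(z_1,z')\mapsto(z_1+\psi(z_2),z')$ then corrects the first coordinate. The composition is a diffeomorphism with Jacobian determinant 1, so Theorem 2 applies.

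b) The diffeomorphism

$$F(z)=\bigl(3\sin(2\pi z_1)-z_2/2,\ z_1/2,\ z_3/2,\dots,z_d/2\bigr)$$

has Jacobian determinant $2^{-d}$. For $j=0,1$ let

$$Q_j=\{z:\ |z_1-j|\le1/4,\ |z_l|\le1\text{ for }l\ge2\}.$$

Choose $\Phi\in\mathcal S$ with $\|\Phi-F\|_{Q_0\cup Q_1}\le1/4$. On both boxes $|\Phi(z)_l|<1$ for $l\ge2$. Furthermore, $\Phi(z)_1<-2$ on the faces $z_1=j-1/4$, and $\Phi(z)_1>2$ on the faces $z_1=j+1/4$.

Say that a path *crosses* $Q_j$ if it stays in $Q_j$ and joins these two faces. By the preceding inequalities, a path crossing either box has a subpath whose image crosses $Q_0$, and another whose image crosses $Q_1$. Start with a path crossing $Q_{j_0}$. By induction we obtain nested compact subpaths such that the image of the $n$-th under $\Phi^n$ crosses $Q_{j_n}$. Any point $z$ in their intersection has the required property. ∎

By a), no non-trivial ordering of priors is preserved by all rolling forecasts, and no metric inducing the usual topology is non-increasing along all of them. By b), forecasts can follow any prescribed pattern of high and low values although the data are exactly periodic.

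## 5 Two seasons under prior probability shift

An exact fit allows the class-conditional densities to vary as long as their ratios are fixed. We now show that memory can be permanent even if the densities themselves never change. The portfolios have period two, which is the shortest possible by the convergence of the EM algorithm.

**Proposition 3.** *There are linearly independent positive densities $f_1,f_2,f_3$ on five points and two priors $p',p''$ with the following property. If the test density alternates between $\sum_ip_i'f_i$ and $\sum_ip_i''f_i$, the rolling forecast has two distinct attracting cycles of period two. The priors and the cycles can be taken arbitrarily close to the values in Table 1.*

**Table 1.** True class probabilities and two long-run forecasts from the same data.

| | True probabilities | First cycle | Second cycle |
|---|---|---|---|
| Odd years | $(0,1,0)$ | $(0,\frac13,\frac23)$ | $(0,\frac23,\frac13)$ |
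| Even years | $(1,0,0)$ | $(\frac23,0,\frac13)$ | $(\frac13,0,\frac23)$ |

*Proof.* We first allow zeros, with posteriors $\eta_i=q_if_i/\sum_jq_jf_j$. For small $s>0$, define the densities by Table 2. Let the test density be $f_2$ in odd years and $f_1$ in even years.

**Table 2.** Class-conditional distributions on five score bands, with $\varepsilon=9s^2/2$ and $r=1-2s-\varepsilon s^2$.

| Band | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $f_1$ | $0$ | $\varepsilon s^2$ | $s$ | $s$ | $r$ |
| $f_2$ | $r$ | $s$ | $s$ | $\varepsilon s^2$ | $0$ |
| $f_3$ | $\varepsilon$ | $0$ | $1-2\varepsilon$ | $0$ | $\varepsilon$ |

Write the prior before an odd year as $q\propto(u,\varepsilon v,1)$ with $u,v>0$. The posteriors in bands 1 to 4 are proportional to

$$(0,rv,1),\qquad(su,v,0),\qquad(su,\varepsilon sv,1-2\varepsilon),\qquad(u,\varepsilon^2sv,0).$$

The forecast $c$ is their average with weights $r,s,s,\varepsilon s^2$. Hence $c_1/s^2$, $c_2$ and $c_3$ are rational functions of $(s,u,v)$ which extend smoothly to $s=0$. Their values there are $u/v+u$, $v/(1+v)$ and $1/(1+v)$. Writing $c\propto(\varepsilon\tilde u,\tilde v,1)$, we obtain at $s=0$

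$$\tilde u=u\,\rho(v),\qquad\tilde v=v,\qquad\text{where }\rho(v)=\frac{2(1+v)^2}{9v}.$$

Table 2 is invariant under exchanging classes 1 and 2 and reversing the bands. So the even year acts in the same way with the two variables exchanged. The two-year map $\Gamma_s(u,v)$ is thus smooth up to $s=0$, with

$$\Gamma_0(u,v)=\bigl(u\,\rho(v),\ v\,\rho(u\,\rho(v))\bigr).$$

Since $\rho(2)=\rho(1/2)=1$, the points $(2,1/2)$ and $(1/2,2)$ are fixed. They correspond to the two cycles in Table 1. We have $d\log\rho/d\log v=(v-1)/(v+1)$. In the coordinates $(\log u,\log v)$, the Jacobian matrices at the fixed points are therefore

$$\begin{pmatrix}1&0\\ \pm\frac13&1\end{pmatrix}\begin{pmatrix}1&\mp\frac13\\0&1\end{pmatrix}.$$

Both have determinant 1 and trace $17/9$, so their eigenvalues are not real. By the implicit function theorem, $\Gamma_s$ has two nearby fixed points with non-real eigenvalues for all small $s>0$.

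Fix such an $s$, small enough for the $f_i$ to be linearly independent. Replace $f_i$ by $(1-\delta)f_i+\delta/5$, and take $p'=(\delta,1-2\delta,\delta)$ and $p''=(1-2\delta,\delta,\delta)$. The two-year map depends smoothly on $\delta$. For small $\delta>0$, linear independence, the two fixed points and their non-real eigenvalues all persist.

Now Assumption 1 holds, and neither portfolio is a point mass. The coordinates $(\log u,\log v)$ differ from the log-odds by a translation. By Proposition 1, the Jacobian determinant at each fixed point is less than 1. The two eigenvalues are complex conjugates, so both have modulus less than 1. Hence both cycles attract. ∎

In this example, two forecasters with the same correct classifier and the same data disagree by about one third for ever, only because they started from different priors. The ML estimate recovers the true class probabilities in every year.

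## 6 Conclusions

For two classes, a rolling forecast over many years is a single covariate shift estimate for a suitable portfolio, and its memory never grows on the log-odds scale. For three or more classes, discriminatory power still reduces the volume of a set of candidate priors. Apart from orientation, it imposes no other restriction on the smooth embeddings that can be approximated. An exact fit of every portfolio does not change this. It is therefore advisable to rerun multi-class rolling forecasts from several priors, or to compare them with the ML estimate.

Theorem 2 gives no bound on the number of years needed for a given accuracy. It also remains open which maps can be approximated when all portfolios are mixtures of the same $k$ densities. Proposition 3 shows that permanent memory is possible in that case too.
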